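# The Minimax Regret of Discounted Linear MDPs with Few Actions Scales as $d^{3/4}\sqrt T$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted Markov decision processes (MDPs) whose transition probabilities are linear in a known $d$-dimensional feature map and which are learned from a single trajectory. With $H=1/(1-\gamma)$, the regret $\widetilde O(dH^{3/2}\sqrt T)$ is regarded as optimal, but the matching lower bound uses exponentially many actions. We show that the minimax regret for an action set $\mathcal A$ is
$$\widetilde\Theta\Big(d^{3/4}\,\min\{d,\;H\log|\mathcal A|\}^{1/4}\,H^{3/2}\sqrt T\Big),$$
provided $T\gtrsim Hd^5$ and the minimum is at least a constant times $\log(d\log T)$. (i) The upper bound is attained by biasing a distribution over parameters toward high estimated value. It needs no norm bounds and no lower bound on the transition probabilities. (ii) The lower bound rests on a scale-invariance property of posteriors under a Zipf prior. The results are statistical: the algorithm does not run in polynomial time.

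## 1 Introduction

A model-based learner fits the transition law of its environment and plans in the fitted model. For large state spaces, a standard assumption is that $P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$, with known features $\phi$ and an unknown $\theta^*\in\mathbb R^d$. Following Hung et al. (2023), we call such a process a *linear MDP*. It is also known as a linear mixture MDP. In the infinite-horizon discounted problem, the learner follows one trajectory and is never reset.

Two kinds of algorithms have been proposed for this problem. Regression-based methods attain regret $\widetilde O(dH^{3/2}\sqrt T)$ (Zhou et al., 2021a). For value-biased maximum likelihood estimation (VBMLE), Hung et al. (2023) state a bound $\widetilde O(dH^2\sqrt T)$ under a known lower bound $p_{\min}$ on the nonzero transition probabilities. The factor $d$ is justified by the $\Omega(dH^{3/2}\sqrt T)$ lower bound of Zhou et al. (2021b). That construction has $2^{d-1}$ actions, whereas function approximation is typically used with many states and few actions. For linear bandits with few arms fixed in advance, $d$ improves to $\sqrt d$ (Chu et al., 2011). This leads to the question: *What is the price of the dimension in a discounted linear MDP when the action set is not exponentially large?*

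The answer is $d^{3/4}$. Our contributions are as follows.

- We give an algorithm with regret $\widetilde O(d^{3/4}\kappa^{1/4}H^{3/2}\sqrt T+d^3H^2)$, where $\kappa=\min\{d,H\log|\mathcal A|,\log(|\mathcal S||\mathcal A|)\}$ (Theorem 1). The leading term improves on the known rate by $(d/\kappa)^{1/4}$. For every MDP of polynomial size, this is a factor $d^{1/4}$ up to logarithms.
- We prove a matching lower bound over unrestricted finite state spaces (Theorem 2). With two actions and $\log(d\log T)\lesssim H\lesssim d$, the optimal regret for large $T$ is $\widetilde\Theta\big(d^{3/4}\sqrt T/(1-\gamma)^{7/4}\big)$.
- We show that a damped likelihood score linearizes the values of all policies at once, with a second-order error free of $H$, $|\mathcal S|$ and $p_{\min}$ (Lemma 2).

## 2 Related Works

**Value biasing.** Biasing the likelihood toward models of high value goes back to adaptive control (Kumar and Lin, 1982). Regret bounds are known for tabular MDPs (Mete et al., 2021), linear MDPs (Hung et al., 2023) and general model classes (Liu et al., 2023). We keep the distributional view of Hung et al. and their use of online learning with logarithmic loss.

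**Linear MDPs.** The bounds of Ayoub et al. (2020), Zhou and Gu (2022) and Goo and Hong (2026) for episodic problems are linear in $d$. So are those of Zhou et al. (2021a,b) for discounted problems. We know of no earlier single-trajectory bound that is sublinear in $d$, polynomial in $H$ and free of $|\mathcal S|$.

**Bandits with adaptive action sets.** The closest work is Jin (2026). It proves the rate $\widetilde\Theta(d^{3/4}\min\{d,\log k\}^{1/4}\sqrt T)$ for linear bandits whose menus of $k\ge d$ arms may depend on the history and on $\theta^*$. Our algorithm shares its architecture: exponential weights over optimistic experts, with uncertainty charged to the action played. That architecture draws on Auer et al. (2002), Bubeck et al. (2012) and Zimmert and Lattimore (2022). Section 4 explains why neither bound of Jin transfers directly to MDPs.

**Other borrowed ideas.** Our estimator is an online Newton step (Hazan et al., 2007). Gaussian comparators come from PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002), and comparison with the uniform policy from Kearns et al. (1999). The lower bound uses a superposition code (Joseph and Barron, 2012) and weakens posterior correlations by revealing random variables, as in Montanari (2008).

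## 3 Problem Formulation

**Linear MDPs and regret.** The sets $\mathcal S$ and $\mathcal A$ are finite, with $|\mathcal A|\ge2$. The reward $r(s,a)\in[0,1]$, the discount $\gamma\in[1/2,1)$, the features and the horizon $T\ge H$ are known. The true kernel is $P^*=\langle\phi,\theta^*\rangle$. At time $t$ the learner chooses a stationary policy $\pi_t$ and acts according to it. With the usual discounted values $V^\pi,V^*,Q^*$ and an optimal deterministic policy $\pi^*$, the regret is
$$\mathcal R(T)=\sum_{t=1}^T\big[V^*(s_t)-V^{\pi_t}(s_t)\big].$$
This is the definition of Hung et al. (2023). Remark 1 covers that of Zhou et al. (2021a,b).

**Normalization.** The transition kernels in the span of the features form a polytope of dimension $d'\le d$. By John's theorem (John, 1948), in suitable affine coordinates it is a set $\Theta$ lying between the centered balls of radii $1/d'$ and $1$. Write $P_\theta=P_0+\langle\varphi,\theta\rangle$ in these coordinates, padded with zeros to dimension $d$. Nonnegativity on the small ball gives $\|\varphi\|_2\le dP_0$. Hence
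$$\|\theta\|_2\le1\ \text{ on }\Theta,\qquad \sum_{s'}\varphi(s'|s,a)=0,\qquad\sum_{s'}\|\varphi(s'|s,a)\|_2\le d.\tag{1}$$
The upper bound uses these coordinates throughout. We abbreviate $Py(s,a)=\sum_{s'}P(s'|s,a)\,y(s'|s,a)$.

## 4 Value-Biased Diffusion for Linear MDPs

**The principle.** The usual analysis of VBMLE compares the learner with $\theta^*$, and this costs about $d$ in log-likelihood. We compare it with a Gaussian centered at $\theta^*$ whose covariance is $\tau$ times the inverse information matrix. Tracking that Gaussian costs only about $d/\tau$. With few actions, planning with a draw from it is nearly as good as planning with $\theta^*$. The parameters are
$$K=\lceil 2T/H+2\log T\rceil,\qquad \iota=\log(1+dHK^2),\qquad\beta^2=30d\iota,\qquad\bar u=\frac1{16\beta^2},$$
$$\tau=\sqrt{d/\kappa},\qquad\eta=\sqrt{K/\tau}+2\beta^4,\qquad\alpha=\min\{(\tau K)^{-1/2},\beta^{-2}\}.$$

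**Segments.** After each transition, the learner ends the current *segment* with probability $1-\gamma$. The state is not reset. A segment is a path $(s_1,a_1,\dots,s_n,a_n,s_{n+1})$ with $\mathbb En=H$. Its last reward $R=r(s_n,a_n)$ satisfies
$$J(\pi):=\mathbb E^\pi R=V^\pi(s_1)/H.$$

The learner maintains an estimate $\hat\theta_t$ and a matrix $A_t$. Let $\hat\theta$ and $A$ be their values at the start of the segment. Put $\hat P=P_{\hat\theta}$ and $\|\cdot\|_*=\|\cdot\|_{A^{-1}}$. With $0/0=0$, define the damped score $y$ and the uncertainty $u$ by
$$w=\hat P+4\beta\|\varphi\|_*,\qquad y=\varphi/w,\qquad u(s,a)=\sum_{s'}w(s'|s,a)\,\|y(s'|s,a)\|_*^2 .$$
Note that $\|y\|_*\le1/(4\beta)$. Along a path, put $u_i=u(s_i,a_i)$, and let $\lambda_i$ be the largest number in $[0,1]$ with $\sum_{j\le i}\lambda_ju_j\le\bar u$. Set
$$X=\sum_{i\le n}\lambda_iu_i,\qquad G=\sum_{i\le n}\lambda_i\big(y(s_{i+1}|s_i,a_i)-\hat Py(s_i,a_i)\big).$$
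Let $\Pi$ be the set of deterministic stationary policies, and let $\hat{\mathbb E}^\pi$ denote expectation over a segment generated by $\hat P$ from the current state. Define
$$\hat J(\pi)=\hat{\mathbb E}^\pi R,\qquad U(\pi)=\hat{\mathbb E}^\pi X,\qquad g^\pi=\hat{\mathbb E}^\pi[RG],\qquad x^\pi=g^\pi\,\mathbf 1\{U(\pi)\le\beta^{-6}\}.$$

**Estimation.** At each time $t$, using $w,y,\lambda$ of the current segment, set
$$D_t=\lambda_t\sum_{s'}(w\,yy^\top)(s'|s_t,a_t),\qquad \xi_t=\lambda_t\big(y(s_{t+1}|s_t,a_t)-P_{\hat\theta_t}y(s_t,a_t)\big),$$
$$A_{t+1}=A_t+D_t,\qquad\hat\theta_{t+1}=\arg\min_{\theta\in\Theta}\|\theta-\hat\theta_t-A_{t+1}^{-1}\xi_t\|_{A_{t+1}}.\tag{2}$$

For a distribution $p$ on $\Pi$, let $\Gamma(p)=\mathbb E_p[x^\pi x^{\pi\top}]$. By Kiefer and Wolfowitz (1960), there is a design $p^\circ$ such that every $x^\pi$ lies in the range of $\Gamma(p^\circ)$ and $\|x^\pi\|^2_{\Gamma(p^\circ)^+}\le d$.

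> **Algorithm 1 (Value-Biased Diffusion).** Start with $\hat\theta_1=0$, $A_1=I$ and $q_1=\mathcal N(0,\tau I)$. For segments $k=1,2,\dots$:
>
> 1. For $\chi\in\mathbb R^d$, let $\pi_\chi$ maximize $\hat J(\pi)+\langle x^\pi,\chi-\hat\theta\rangle+\eta U(\pi)$ over $\Pi$, with ties broken in a fixed order.
> 2. Put $p=(1-\alpha d)\,\mathrm{Law}_{\chi\sim q_k}(\pi_\chi)+\alpha d\,p^\circ$ and $\Gamma=\Gamma(p)$.
> 3. Draw $\pi^k\sim p$. Follow it through the segment, apply (2) at each step, and observe $R$.
> 4. *(Value bias.)* Put $q_k'(d\chi)\propto e^{\alpha\hat f(\pi_\chi)}q_k(d\chi)$, where
> $$\hat f(\pi)=\hat J(\pi)+x^{\pi\top}\Gamma^+x^{\pi^k}\big(R-\hat J(\pi^k)\big)+2\eta U(\pi)+\alpha\|x^\pi\|^2_{\Gamma^+}.$$
> 5. *(Diffusion.)* Let $q_{k+1}$ be the law of $(A+\sum_tD_t)^{-1}(A\chi+\sum_t\zeta_t)$. The sums run over the segment, and $\chi\sim q'_k$ and the $\zeta_t\sim\mathcal N(D_t\hat\theta_t,\tau D_t)$ are independent.

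**Differences from the bandit problem.**

- *Too many arms, with nonlinear means.* There are $|\mathcal A|^{|\mathcal S|}$ policies, so a bound in the logarithm of the number of arms gains nothing once $|\mathcal S|\ge d$. Their values are also nonlinear in $\theta$. Lemmas 2 and 3 address these points.
- *No hidden adversary.* Jin's lower bound secretly correlates one arm of each menu with $\theta^*$, so the law of the menu is nonlinear in $\theta^*$. A linear MDP is fully observed and linear at every step. Our menus are therefore known functions of the public history.

## 5 Regret Analysis

### 5.1 Convergence and Linearization

Let $e_t=\theta^*-\hat\theta_t$ and $\Psi_t=\|e_t\|^2_{A_t}+\frac14\sum_{i<t}\|e_i\|^2_{D_i}$. Let $X_k$ be the value of $X$ in segment $k$. All lemmas are proved in Appendix A.

**Lemma 1.** *We have $\mathbb E\sum_{k\le K}X_k\le4d\iota$. With probability at least $1-2/K$, $\Psi_t\le\beta^2$ throughout the first $K$ segments.*

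**Lemma 2.** *Fix a segment, put $e=\theta^*-\hat\theta$, and suppose $\|e\|_A\le\beta$. For every $\pi\in\Pi$,*
$$|J(\pi)-\hat J(\pi)-\langle g^\pi,e\rangle|\le30\beta^2U(\pi),\qquad\|g^\pi\|_*^2\le U(\pi)\le3\,\mathbb E^\pi X.$$

The number of actions enters only through the next lemma.

**Lemma 3.** *Let $\zeta\sim\mathcal N(0,\tau A^{-1})$, and let $\pi\in\Pi$ be any measurable function of $\zeta$. Then $\mathbb E\langle x^\pi,\zeta\rangle\le\sqrt{8\tau\kappa\,\mathbb EU(\pi)}$.*

### 5.2 Regret Bound of Value-Biased Diffusion

**Theorem 1.** *There is an absolute constant $C$ such that, on every linear MDP, Algorithm 1 satisfies*
$$\mathbb E\mathcal R(T)\le C\iota^2\,d^{3/4}\kappa^{1/4}H^{3/2}\sqrt T+C\iota^4d^3H^2,$$
*where $\kappa=\min\{d,H\log|\mathcal A|,\log(|\mathcal S||\mathcal A|)\}$ and $\iota=O(\log(dT))$.*

*Proof sketch.* The potential is $\mathrm{KL}(\mathcal N(\theta^*,\tau A^{-1})\,\|\,q_k)$. By Lemma 1, diffusion increases it by $\widetilde O(d/\tau)$ in total. Value biasing therefore competes with this Gaussian at cost $\widetilde O(d\sqrt{K/\tau})$. By Lemmas 2 and 3, the Gaussian competes with $\pi^*$ at cost $\widetilde O(\sqrt{\tau\kappa dK})$. The choice of $\tau$ balances the two. Appendix B.1 gives the full proof.

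### 5.3 A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Put $\kappa_0=\min\{d,H\log|\mathcal A|\}$, and suppose $\kappa_0\ge C\log(d\log T)$ and $T\ge CHd^5$. For every learner there is a finite linear MDP of dimension at most $d$, with action set $\mathcal A$, $\|\theta^*\|_2\le\sqrt d$ and $\|\phi\|_2\le1$, on which*
$$\mathbb E\mathcal R(T)\ge c\,d^{3/4}\kappa_0^{1/4}H^{3/2}\sqrt T.$$

Under these conditions, Theorems 1 and 2 agree up to a factor $O(\log^4(dT))$. We first describe a game, which Appendix B.2 embeds in an MDP.

**Parameters.** In the lower bound, $K$ denotes the number of rounds. Put
$$\delta=10^{-3},\quad d_0=\lfloor d/2\rfloor,\quad\ell=\lfloor c_1\kappa_0\rfloor,\quad b=2^\ell,\quad m=\big\lfloor\sqrt{d_0/(512\ell)}\big\rfloor,\quad N=b^m,$$
$$h=\lceil H\rceil,\qquad K=\lfloor T/(5h)\rfloor,\qquad\epsilon=\delta^2\log N\,\sqrt{m/K}.$$
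Choose $c_1\le1/4$ so small that $m\ge\delta^{-2}$. Then choose $C$ so large that $K\ge d^5$ and $b$ exceeds any prescribed fixed power of $d\log T$. It follows that
$$m\log_2N\le d_0/512,\qquad2m\epsilon\le\tfrac12K^{-1/4},\qquad mb^3+1\le b^4\le|\mathcal A|^h.\tag{3}$$

**The game.** A *word* is a pair $(j,c)\in[m]\times[N]$. Each word has a public vector $v_j(c)$, drawn independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. The secrets $c_1,\dots,c_m$ are independent with the Zipf law $\mathbb P(c_j=c)\propto1/c$. The words $(j,c_j)$ are called *planted*, and $\vartheta=\sum_jv_j(c_j)$.

Let $\mathcal F_k$ be generated by the vectors, the learner's random seed and the history before round $k$. Define
$$\rho_k(j,c)=\mathbb P(c_j=c\mid\mathcal F_k),\qquad\mu_k=\mathbb E[\vartheta\mid\mathcal F_k],\qquad W_k=\{(j,c):b^{-3}\le\rho_k(j,c)\le1/4\}.$$
In round $k$, an independent public index $\sigma_k$ is drawn uniformly from $[2K]$.

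- If $\sigma_k\le m$, the secret $c_{\sigma_k}$ is announced, unless it already has been.
- Otherwise the learner plays some $x_k$ from the menu $\mathcal X_k=\{0\}\cup\{v_j(c):(j,c)\in W_k\}$. It observes $Y_k\in\{\pm1\}$ with mean $\epsilon\langle x_k,\vartheta-\mu_k\rangle$.

The posterior is the prior, restricted to the announced values and reweighted by
$$\Lambda_k(\vartheta)=\prod_{\text{play rounds }i<k}\big(1+\epsilon Y_i\langle x_i,\vartheta-\mu_i\rangle\big).$$
Thus $\rho_k$, $\mu_k$ and $W_k$ are functions of the vectors and the history, and these functions are the same for every learner.

Call component $j$ *exposed* if, for some $k\le K+1$, it is unannounced at the start of round $k$ and $\rho_k(j,c_j)\ge b^{-3}$. Say that $j$ *jumps* in round $k$ if it is still unannounced after that round, $\rho_k(j,c_j)<b^{-3}$ and $\rho_{k+1}(j,c_j)\ge b^{-2}$.

**Lemma 4.** *In expectation there are at most $10\delta m$ exposed components and at most $20\delta m$ jumps.*

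A set $M$ of words is *admissible* in round $k$ if $|M|\le mb$ and $\rho_k\le1/4$ on $M$. For unannounced $j$, put
$$\psi_k(j,c)=\min_{M\text{ admissible}}\mathbb P\big(c_j=c,\ (i,c_i)\notin M\text{ for all }i\ne j\ \big|\ \mathcal F_k\big).$$
Let $E_k$ be the event that $W_k$ contains a planted word.

**Lemma 5 (scale invariance).** *With probability at least $1-\delta$ over the vectors, every history satisfies*
$$\mathbb P(E_k\mid\mathcal F_k)\ge\frac1{16m}\sum_{j\text{ unannounced}}\ \sum_{c:\,\rho_k(j,c)<b^{-3}}\psi_k(j,c)-\delta.$$

**Lemma 6.** *Every learner satisfies $\frac1K\sum_{k\le K}\mathbb E\max_{x\in\mathcal X_k}\langle x,\vartheta-\mu_k\rangle\ge1/200$.*

*Proof sketch of Theorem 2.* The Zipf law gives mass about $1/m$ to each range of weights spanning a factor $b$. Lemma 5 shows that reweighting by the likelihood preserves this. Lemma 4 and the announcements prevent the $m$ chances from clumping together, so the menu contains a planted word with constant probability. An agent who knows the secrets then gains order $\epsilon$ per round, while the learner's outcomes are fair coins.

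## 6 Conclusion

With few actions, the minimax regret of discounted linear MDPs grows as $d^{3/4}$, and a value-biased method attains it. Three questions remain open. Algorithm 1 optimizes over all policies and maintains a density on $\mathbb R^d$, and we have no polynomial-time implementation. Our hard instances have exponentially many states, so we do not determine the optimal exponent for MDPs of polynomial size. Finally, Theorem 2 does not cover $T\lesssim Hd^5$ or $\kappa_0\lesssim\log(d\log T)$.

## A Proofs of the Supporting Lemmas

### A.1 Proof of Lemma 1

Since $w\ge4\beta\|\varphi\|_2/\|A\|^{1/2}$, (1) gives $\|D_t\|\le d\|A\|^{1/2}$. So $\|A\|^{1/2}$ grows by at most $dn$ over a segment of length $n$. Also $X_k=\operatorname{tr}(A^{-1}\sum_tD_t)\le1$, so segment $k$ multiplies $\det A$ by at least $1+X_k\ge e^{X_k/2}$. If the first $K$ segments have total length $L$, then
$$\sum_{k\le K}X_k\le4d\log(1+dL).\tag{4}$$
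As $\mathbb EL=HK$, Jensen's inequality proves the first claim.

The conditional mean of $\xi_t$ is $D_te_t$. Put $\bar\xi_t=\xi_t-D_te_t=\lambda_t(y-P^*y)$. Projection onto $\Theta$ does not increase the distance to $\theta^*$, and $A_{t+1}\succeq A$. Hence
$$\|e_{t+1}\|^2_{A_{t+1}}\le\|e_t\|^2_{A_t}-\|e_t\|^2_{D_t}-2\langle e_t,\bar\xi_t\rangle+2\|D_te_t\|_*^2+2\|\bar\xi_t\|_*^2.$$
Here $\|D_te_t\|_*^2\le\lambda_tu_t\|e_t\|^2_{D_t}\le\frac18\|e_t\|^2_{D_t}$. Therefore
$$\Psi_{t+1}-\Psi_t\le Z_t-\tfrac12\|e_t\|^2_{D_t},\qquad Z_t:=-2\langle e_t,\bar\xi_t\rangle+2\|\bar\xi_t\|_*^2.$$

Suppose $\Psi_i\le\beta^2$ for all $i\le t$. Then $P^*\le w$, so the conditional covariance of $\bar\xi_t$ is at most $D_t$. Moreover $\|\bar\xi_t\|_*\le1/(2\beta)$ and $\|e_t\|_A\le\beta$. Conditionally on the past,
$$|Z_t|\le2,\qquad\mathbb EZ_t\le2\lambda_tu_t,\qquad\mathbb EZ_t^2\le8\|e_t\|_{D_t}^2+\lambda_tu_t.$$
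Using $e^z\le1+z+z^2$ for $z\le3/2$, we get
$$\mathbb Ee^{Z_t/16}\le\exp\big\{\big(3\lambda_tu_t+\tfrac12\|e_t\|^2_{D_t}\big)/16\big\}.$$
Thus $\exp\{(\Psi_t-3\sum_{i<t}\lambda_iu_i)/16\}$, stopped when $\Psi_t$ first exceeds $\beta^2$, is a supermartingale with $\Psi_1\le1$.

By Ville's inequality, with probability at least $1-1/K$ we have $\Psi_t\le1+3\sum_{i<t}\lambda_iu_i+16\log K$ up to and including the stopping time. By Markov's inequality, $L\le HK^2$ with probability at least $1-1/K$. On both events, (4) bounds $\Psi_t$ by $1+12d\iota+16\iota<\beta^2$ during the first $K$ segments, so no stopping occurs there. ∎

### A.2 Proof of Lemma 2

Write $U=U(\pi)$ and drop the superscript $\pi$. Under $\hat P$, $G$ is a sum of martingale differences, so $\hat{\mathbb E}\|G\|_*^2\le U$. Since $R\in[0,1]$, this gives $\|g\|_*^2\le U$.

*A tilted law.* Let $z_i$ be the inner product of $e$ with the $i$-th term of $G$. These are martingale differences with $|z_i|\le1/2$ and $\hat{\mathbb E}\sum z_i^2\le\beta^2U$. Hence $M=\prod(1+z_i)$ is the density of a path law $\tilde{\mathbb P}$ with the same segment length distribution.

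The variables $M-1-\log M$ and $\sum z_i-\log M$ are nonnegative and have equal expectations. The second is at most $\sum z_i^2$. Taking their difference,
$$\hat{\mathbb E}\,|M-1-\langle G,e\rangle|\le2\beta^2U.\tag{5}$$
Since $0\le X\le\bar u$, (5) and Cauchy–Schwarz give
$$|\tilde{\mathbb E}X-U|\le\sqrt{\bar uU}\cdot\beta\sqrt U+2\bar u\beta^2U=\tfrac38U.\tag{6}$$

*Comparison with the true law.* We have $\hat P(s'|s,a)\,y=\varphi-4\beta w\|y\|_*\,y$ for each transition. Summing over $s'$ and using (1) gives $\|\hat Py(s,a)\|_*\le4\beta u(s,a)$. At a step with $\lambda_i=1$, the true transition probability minus the tilted one is
$$4\beta w\|y\|_*\langle y,e\rangle+\hat P(s'|s_i,a_i)\,\langle\hat Py(s_i,a_i),e\rangle.$$
The two kernels are therefore within total variation distance $4\beta^2u_i$.

Couple the two paths step by step, with a common length. They first separate at a step with $\lambda_i=1$ with probability at most $4\beta^2\tilde{\mathbb E}X$. If they first separate at a step with $\lambda_i<1$, then $X=\bar u$ on both paths. This has probability at most $\tilde{\mathbb E}X/\bar u=16\beta^2\tilde{\mathbb E}X$. Consequently
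$$|\mathbb ER-\tilde{\mathbb E}R|\le20\beta^2\tilde{\mathbb E}X,\qquad\mathbb EX\ge(1-4\beta^2\bar u)\,\tilde{\mathbb E}X=\tfrac34\tilde{\mathbb E}X.$$
With (5) and (6), the linearization error is at most $(20\cdot\frac{11}8+2)\beta^2U\le30\beta^2U$, and $\mathbb EX\ge\frac{15}{32}U$. ∎

### A.3 Proof of Lemma 3

Draw $\zeta$, and then draw a path from $\hat P$ under $\pi(\zeta)$. Put $Z=\langle G,\zeta\rangle/(\sqrt\tau\|G\|_*)$, with $Z=0$ if $G=0$. Then
$$\mathbb E\langle x^\pi,\zeta\rangle\le\mathbb E|\langle G,\zeta\rangle|\le\sqrt{\tau\,\mathbb EU(\pi)\;\mathbb EZ^2}.$$
We treat the three terms of $\kappa$ in turn.

First, $\mathbb EZ^2\le\mathbb E\|\zeta\|_A^2/\tau=d$.

Second, consider the reference experiment in which the actions are uniformly random. There the path is independent of $\zeta$. As $G$ is a function of the path alone, $\mathbb E_{\rm ref}\,e^{Z^2/4}\le\sqrt2$. Our experiment has likelihood ratio $|\mathcal A|^n$ to the reference on its support, so their relative entropy is $H\log|\mathcal A|$. The Donsker–Varadhan inequality gives
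$$\mathbb EZ^2\le4(H\log|\mathcal A|+\log\sqrt2)\le8H\log|\mathcal A|.$$

Third, let $Z_{\max}$ be the maximum of $|\langle y,\zeta\rangle|/(\sqrt\tau\|y\|_*)$ over transitions with $y\ne0$. For fixed $\zeta$, orthogonality of martingale differences gives $\hat{\mathbb E}^\pi\langle G,\zeta\rangle^2\le\tau Z_{\max}^2U(\pi)$. So the first display also holds with $Z_{\max}$ in place of $Z$. Finally, $\mathbb EZ_{\max}^2\le4\log(\sqrt2|\mathcal S|^2|\mathcal A|)\le8\log(|\mathcal S||\mathcal A|)$. ∎

### A.4 Proof of Lemma 4

*Information in the outcomes.* Let $\mathcal U$ be the set of components never announced. Let $\mathcal Z$ collect the vectors, the seed, all the $\sigma_k$ and the announced secrets. Given $\mathcal Z$, the secrets $c_{\mathcal U}$ have their product prior, and $\mathcal F_{K+1}$ is generated by $\mathcal Z$ and the outcome sequence $Y$. Hence, for any conditional law $Q$,
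$$\mathbb E\sum_{j\in\mathcal U}\mathrm{KL}\big(\rho_{K+1}(j,\cdot)\,\|\,\text{prior}\big)\le I(c_{\mathcal U};Y\mid\mathcal Z)\le\mathbb E\log\frac{\mathbb P(Y\mid c_{\mathcal U},\mathcal Z)}{Q(Y\mid\mathcal Z)}.$$

Let $Q$ predict each outcome by substituting for $\vartheta$ the iterate of projected gradient descent on the ball of radius $m$, started at $0$. The losses are $z\mapsto-\log(1+\epsilon Y_k\langle x_k,z-\mu_k\rangle)$. They are convex, with gradients of norm at most $2\epsilon$ by (3). With step size $s$, the regret against $\vartheta$ is at most $\|\vartheta\|^2/(2s)+2s\epsilon^2K$ (Zinkevich, 2003). Since $\mathbb E\|\vartheta\|^2=m$, the best $s$ bounds the display by $2\epsilon\sqrt{mK}=2\delta^2m\log N$.

*Final weights.* The set $\{c>b^4N^\delta:\rho_{K+1}(j,c)\ge b^{-4}\}$ has at most $b^4$ elements, hence prior mass at most $N^{-\delta}$. By data processing, its posterior mass is at most $(\mathrm{KL}+\log2)/(\delta\log N)$. Also $\mathbb P(c_j\le b^4N^\delta)\le\delta+5/m$. Therefore
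$$\frac1m\sum_j\mathbb P\big(j\in\mathcal U,\ \rho_{K+1}(j,c_j)\ge b^{-4}\big)\le3\delta+\frac5m+\frac1{\delta m}\le4\delta+5\delta^2.$$

*Earlier weights.* Given $c_j$, the process $1/\rho_k(j,c_j)$ is a supermartingale. So after any stopping time, $\rho_k(j,c_j)$ falls by a factor $b$ with probability at most $1/b$. A newly exposed component stays unannounced to the end with probability at least $1/2$. The expected fraction of exposed components is thus at most $2(4\delta+5\delta^2+1/b)\le10\delta$.

A component that jumps is exposed. After each jump, another one requires a fall by a factor $b$, which has probability at most $1/2$. The expected number of jumps is therefore at most $20\delta m$. ∎

### A.5 Proof of Lemma 5

*A small family of functions.* Fix $j$ and the vectors of all other components. Take a positive function $\Lambda$ on the ball of radius $m$, a list of announced values, and a set $\mathcal H$ with at most three words per component. Define
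$$f(v)=\min_{|M|\le mb,\ M\cap\mathcal H=\emptyset}\ \mathbb E\Big[\mathbf 1\{c_{-j}\text{ agrees with the list and avoids }M\}\ \Lambda\Big(v+\sum_{i\ne j}v_i(c_i)\Big)\Big],$$
where $c_{-j}$ has the prior law. If $j$ is unannounced, $\Lambda=\Lambda_k$ and $\mathcal H=\{\rho_k>1/4\}$, then Bayes' rule gives $\psi_k(j,c)\propto f(v_j(c))/c$.

Expand each logarithm in $\log\Lambda_k$ to third order. By (3), the total error on the ball is at most $K(2m\epsilon)^4\le1/16$. The expansion is a cubic polynomial of supremum norm at most $K$. These polynomials form a ball in a space of dimension at most $d^3$, so they have a $1/4$-net of size $(9K)^{d^3}$.

Let $\mathcal G_j$ consist of all functions $f$ obtained with $\log\Lambda$ in this net. It has at most $(9K)^{d^3}(N+1)^{4m}$ members and does not depend on the vectors $v_j(\cdot)$. Since $e^{2(1/4+1/16)}<2$, for each history with $j$ unannounced there are $f\in\mathcal G_j$ and $Z>0$ such that
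$$\tilde\psi(c):=Zf(v_j(c))/c\quad\text{satisfies}\quad\tfrac12\psi_k(j,c)\le\tilde\psi(c)\le\psi_k(j,c)\quad\text{for all }c.$$

*Counting.* For fixed $f$ and $a>0$, the count $n(a)=|\{c:f(v_j(c))/c\ge a\}|$ is a sum of independent indicators. Its mean is $\bar n(a)=\mathbb E_v\min\{N,\lfloor f(v)/a\rfloor\}$, with $v$ uniform on the scaled cube. By Chernoff's bound,
$$\bar n(a)/2-B\le n(a)\le2\bar n(a)+B$$
except with probability $2e^{-B}$. For each $f$, at most $2^{d_0}N+1$ thresholds are distinct. A union bound with $B=O(d^3\log K)$ makes these inequalities hold for all $j$, $f$ and $a$ with probability at least $1-\delta$.

For $a\le a'$ we have $a\bar n(a)\le\mathbb E_v\min\{a'N,f(v)\}\le a'(\bar n(a')+1)$. On the event above, it follows that
$$a\,n(a)\le4a'n(a')+7Ba'\qquad(a\le a').\tag{7}$$
This statement is unchanged when $f$ is rescaled. From now on, take $n(a)=|\{c:\tilde\psi(c)\ge a\}|$.

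*Comparing scales.* Let $S_j$ be the inner sum in the lemma. Split the following integral at $1/(bN)$, and use $n\le N$ below that point:
$$S_j\le2\sum_c\min\{\tilde\psi(c),1/b\}=2\int_0^{1/b}n(a)\,da\le\frac2b+2\log N\sup_{a\le1/b}a\,n(a).$$
Average (7) over $a'\in[1/b,1/\sqrt b]$ with respect to $da'/a'$, and use $\log N=m\log b$. This gives
$$S_j\le16m\int_{1/b}^{1/\sqrt b}n(a')\,da'+\frac2b+\frac{14B\log N}{\sqrt b}.$$
Put $M^\circ=\{(i,c):1/b\le\rho_k(i,c)\le1/4\}$. We have $\tilde\psi\le\psi_k\le\rho_k$, and at most three words of component $j$ have weight above $1/4$. So the last integral is at most $\sum_{c:(j,c)\in M^\circ}\psi_k(j,c)+3/\sqrt b$. As $b$ is large,
$$S_j\le16m\sum_{c:(j,c)\in M^\circ}\psi_k(j,c)+\delta.$$

The set $M^\circ$ is admissible and contained in $W_k$. For $(j,c)\in M^\circ$, the event that $(j,c)$ is the only planted word of $M^\circ$ has conditional probability at least $\psi_k(j,c)$. These events are disjoint, and each implies $E_k$. Summing over $j$ proves the lemma. ∎

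### A.6 Proof of Lemma 6

Put $\bar p=\frac1K\sum_k\mathbb P(E_k)$. Fix $k$ and an unannounced $j$, and let $M_c$ attain the minimum in $\psi_k(j,c)$. Then $\sum_c(\rho_k-\psi_k)(j,c)$ is the conditional probability that $M_{c_j}$ contains a planted word $(i,c_i)$ with $i\ne j$.

Since $\sigma_k$ is independent of $\mathcal F_k$ and the secrets, we may compute this probability given $\sigma_k=j$. In that case $\rho_{k+1}$ is the posterior given $\mathcal F_k$ and $c_j$. The words of $M_{c_j}$ with $\rho_{k+1}<b^{-2}$ contribute at most $m/b$. Any other such planted word has $\rho_k\le1/4$ and $\rho_{k+1}\ge b^{-2}$. It either lies in $W_k$ or its component jumps. Hence
$$\mathbb E\Big[\mathbf 1\{j\text{ unannounced}\}\sum_c(\rho_k-\psi_k)(j,c)\Big]\le\frac mb+\mathbb P(E_k)+2K\,\mathbb P(\sigma_k=j,\text{ a jump in round }k).$$
By Lemma 4, the average of the right side over $j$ and $k$ is at most $\bar p+41\delta$.

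Each component is unannounced with probability at least $1/2$. By Lemma 4 again, the average of $\mathbb P(j\text{ unannounced},\ \rho_k(j,c_j)<b^{-3})$ is at least $1/2-10\delta$. Lemma 5, with its failure probability included, now gives
$$\bar p\ge\tfrac1{16}\big(\tfrac12-51\delta-\bar p\big)-2\delta,\qquad\text{so}\qquad\bar p\ge1/50.$$

Let $\mathcal B$ be the event that $|\langle v_j(c),\vartheta\rangle-\mathbf 1\{c=c_j\}|\le1/8$ for every word. Hoeffding's inequality and (3) give $\mathbb P(\mathcal B^c)\le2mNe^{-d_0/(128m)}\le2mN^{-3}$. Every word of $W_k$ satisfies
$$\langle v_j(c),\mu_k\rangle\le\tfrac14+\tfrac18+m\,\mathbb P(\mathcal B^c\mid\mathcal F_k).$$
On $\mathcal B$, a planted word has $\langle v_j(c),\vartheta\rangle\ge7/8$. Since $0\in\mathcal X_k$, the average in the lemma is at least $\bar p/2-(m+1)\mathbb P(\mathcal B^c)\ge1/200$. ∎

## B Proofs of the Main Theorems

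### B.1 Proof of Theorem 1

*Step 1: reduction to segments.* More than $K$ segments begin in the first $T$ steps with probability at most $e^{T/H}2^{-K}\le1/T$. This event contributes at most $H$ to the expected regret.

For any $\pi$, $V^*-V^\pi$ is the expected discounted sum of the nonnegative gaps $V^*-Q^*$. Along a path generated by $\pi$, we thus have
$$\gamma^i\,\mathbb E(V^*-V^\pi)(s_{i+1})\le\min\{(V^*-V^\pi)(s_1),\ \gamma^iH\}.$$
A segment reaches step $i+1$ with probability $\gamma^i$. Sum over $i$, using the first bound for $i<\lceil H\log K\rceil$ and the second afterwards. With $J$ evaluated at the initial state of each segment, we obtain
$$\mathbb E\mathcal R(T)\le2H^2\iota\;\mathbb E\sum_{k\le K}\big[J(\pi^*)-J(\pi^k)\big]+H^2+H.\tag{8}$$

Call a segment *good* if $\Psi_t\le\beta^2$ up to and including its first step. The good segments form an initial run. By Lemma 1, the others contribute at most $2$ to the expected sum in (8). Below, $\sum_k$ runs over good segments $k\le K$. Lemmas 1 and 2 give
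$$\mathbb E\sum_k\mathbb E_pU\le12d\iota\le\beta^2.\tag{9}$$

*Step 2: the potential.* Put $\nu_k=\mathcal N(\theta^*,\tau A^{-1})$, where $A$ is the matrix at the start of segment $k$. Write $\mathbb E_\nu$ and $\mathbb E_q$ for averages over $\pi_\chi$ with $\chi\sim\nu_k$ and $\chi\sim q_k$. The value-bias step satisfies
$$\mathrm{KL}(\nu_k\|q_k)-\mathrm{KL}(\nu_k\|q_k')=\alpha\Delta_k,\qquad\Delta_k:=\mathbb E_\nu\hat f-\alpha^{-1}\log\mathbb E_qe^{\alpha\hat f}.$$
Fix the realized trajectory. If the diffusion step is run with $\chi\sim\nu_k$ and $\zeta_t\sim\mathcal N(D_t\theta^*,\tau D_t)$, its output has law exactly $\nu_{k+1}$. Data processing gives
$$\mathrm{KL}(\nu_{k+1}\|q_{k+1})\le\mathrm{KL}(\nu_k\|q'_k)+\frac1{2\tau}\sum_{t\in\text{segment }k}\|e_t\|^2_{D_t}.$$
Also $\mathrm{KL}(\nu_1\|q_1)\le1/(2\tau)$. Telescope, and use $\Psi_t\le\beta^2$ at the start of the last good segment. On every trajectory,
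$$\sum_k\Delta_k\le\frac{1+4\beta^2}{2\tau\alpha}\le\frac{3\beta^2}{\tau\alpha}.\tag{10}$$

*Step 3: one good segment.* Condition on the start of the segment, and let $\mathbb E_k$ average over $\pi^k$ and the path. Put $F(\pi)=\hat J(\pi)+\langle x^\pi,e\rangle$. If $U>\beta^{-6}$, then $|\langle g^\pi,e\rangle|\le\beta\sqrt U\le\beta^4U$. Lemma 2 and $\beta^2\ge30$ therefore give
$$|J-F|\le2\beta^4U\le\eta U,\qquad\varsigma^2:=\mathbb E_p\big[(J-F)^2\,\mathbf 1\{x^\pi\ne0\}\big]\le900\beta^{-2}\,\mathbb E_pU.\tag{11}$$

The second term of $\hat f(\pi)$ has mean $\langle x^\pi,e\rangle+x^{\pi\top}\Gamma^+\mathbb E_p[x\,(J-F)]$. By Cauchy–Schwarz, the bias is at most $\|x^\pi\|_{\Gamma^+}\varsigma\le\alpha\|x^\pi\|^2_{\Gamma^+}+\varsigma^2/\alpha$ in absolute value. Hence, for every policy,
$$F+2\eta U-\varsigma^2/\alpha\ \le\ \mathbb E_k\hat f\ \le\ F+2\eta U+2\alpha\|x\|^2_{\Gamma^+}+\varsigma^2/\alpha.\tag{12}$$

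For the comparator, write $\chi=\theta^*+\zeta$. The definition of $\pi_\chi$ and (11) give
$$F(\pi_\chi)+\eta U(\pi_\chi)+\langle x^{\pi_\chi},\zeta\rangle\ge J(\pi^*)+\langle x^{\pi^*},\zeta\rangle.$$
By Lemma 3, $\mathbb E\langle x^{\pi_\chi},\zeta\rangle\le\eta\,\mathbb E_\nu U+2\tau\kappa/\eta$. Averaging over $\zeta$ and using (12),
$$\mathbb E_k\mathbb E_\nu\hat f\ge J(\pi^*)-2\tau\kappa/\eta-\varsigma^2/\alpha.\tag{13}$$

For the learner, the design gives $\|x^\pi\|^2_{\Gamma^+}\le1/\alpha$. The parameters satisfy $\alpha d\le1/30$ and $\alpha\eta\bar u\le3/16$. It follows that $|\alpha\hat f|\le3/2$, $\mathbb E_qU\le2\mathbb E_pU$ and $\mathbb E_q\|x\|^2_{\Gamma^+}\le2d$. The second term of $\hat f(\pi)$ has second moment at most $\|x^\pi\|^2_{\Gamma^+}$, so
$$\alpha\,\mathbb E_k\mathbb E_q\hat f^2\le4\alpha\big(1+2d+4\eta^2\bar u\,\mathbb E_qU+1\big)\le16\alpha d+3\eta\,\mathbb E_qU.$$
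Now use $e^z\le1+z+z^2$, (11), (12) and $\mathbb E_qJ\le\mathbb E_pJ+\alpha d$:
$$\alpha^{-1}\mathbb E_k\log\mathbb E_qe^{\alpha\hat f}\le\mathbb E_pJ+12\eta\,\mathbb E_pU+21\alpha d+\varsigma^2/\alpha.$$
Subtracting this from (13) gives
$$J(\pi^*)-\mathbb E_pJ\le\mathbb E_k\Delta_k+12\eta\,\mathbb E_pU+21\alpha d+\frac{2\tau\kappa}\eta+\frac{2\varsigma^2}\alpha.$$

*Step 4: summation.* By (9), (10) and (11), the expected sum in (8) is at most
$$\frac{3\beta^2}{\tau\alpha}+12\eta\beta^2+21\alpha dK+\frac{2\tau\kappa K}\eta+\frac{1800}\alpha+2=O\big(\beta^2\sqrt{K/\tau}+\beta^6\big).$$
Here we used $\tau^2\kappa=d$ and $1\le\tau\le2d$. Substituting $\beta^2=30d\iota$, $\tau^{-1/2}=(\kappa/d)^{1/4}$ and $K=O(T/H+\iota)$ into (8) proves the theorem. ∎

### B.2 Proof of Theorem 2

*The MDP.* Fix the vectors $v_j(c)$. A state records the history of the game and the progress of the current round, so it determines $\mathcal X_k$ and $\mu_k$. One step draws $\sigma_k$. A new announcement takes $\log_2N$ further steps, each revealing one bit of the secret. A play round has three further phases of $h$ steps each:

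1. The actions are ignored.
2. The $h$ actions select $x_k\in\mathcal X_k$ through a fixed surjection, which exists by (3). The last transition draws $Y_k$.
3. Each step pays the reward $\mathbf 1\{Y_k=1\}$.

All other rewards are zero, and the process is absorbed after round $K$. It starts at the empty history and is absorbed within $K(3h+1)+m\log_2N\le T$ steps.

Let $\theta^*$ consist of the constant $1$, the vector $\vartheta/m$, and the bits of the secrets written as $\pm1$. By (3), its dimension is at most $d$, and $\|\theta^*\|_2\le\sqrt d$. The features are as follows.

- An outcome $Y$ has feature $\frac12\big(1-\epsilon Y\langle x_k,\mu_k\rangle,\ \epsilon Ymx_k,\ 0\big)$.
- Reading a bit has features $\frac12(\mathbf e_1\pm\mathbf e_{\rm bit})$, where $\mathbf e_1$ and $\mathbf e_{\rm bit}$ are coordinate vectors.
- Every other transition has its known probability times $\mathbf e_1$.

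By (3), all features have norm at most $1$, and they define a valid kernel at every state for every value of the secrets.

*The regret.* Draw the vectors and the secrets as in the game. A learner for the MDP is then a learner for the game. Let $t$ be a step in the first phase of play round $k$. Let $V^0(s_t)$ be the value of always selecting $x=0$. It does not depend on $\theta^*$, because the timing of the rounds is determined by the indices $\sigma$ alone.

Following $\pi_t$ from $s_t$ is another strategy in the same game. When the secrets are drawn from the posterior, each of its outcomes has conditional mean zero, by the definition of $\mu$. Therefore
$$\mathbb E\big[V^{\pi_t}(s_t)\mid\mathcal F_k,\sigma_k\big]=V^0(s_t).$$
A policy that knows $\theta^*$ can select the best element of $\mathcal X_k$ now and $0$ afterwards. Hence
$$V^*(s_t)\ge V^0(s_t)+\gamma^{3h}\,h\,\frac\epsilon2\max_{x\in\mathcal X_k}\langle x,\vartheta-\mu_k\rangle.$$

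Each play round has $h$ such steps, and the regret at all other steps is nonnegative. Round $k$ is a play round with probability at least $1/2$, independently of $\mathcal F_k$ and the secrets. Lemma 6 and $\gamma^{3h}\ge4^{-6}$ give
$$\mathbb E\mathcal R(T)\ge\frac{4^{-6}}{800}\,h^2\epsilon K\ \asymp\ h^2\,\ell\,m^{3/2}\sqrt K\ \asymp\ d^{3/4}\kappa_0^{1/4}H^{3/2}\sqrt T.$$
Some choice of the vectors and the secrets attains at least this average. ∎

**Remark 1.** Zhou et al. (2021a,b) replace $V^{\pi_t}(s_t)$ by the expected discounted return of the learner's actual continuation. Both theorems hold for that definition too. The proof of Theorem 2 applies to any continuation.

For Theorem 1, run the algorithm with horizon $T'=T+\lceil H\log T\rceil$. The expected regret is at most $H\,\mathbb E\sum_{t\le T'}[V^*(s_t)-Q^*(s_t,a_t)]+H^2$. The gaps in segment $k$ sum in expectation to $H[J(\pi^*)-J(\pi^k)]$. This gives (8) up to constants, and the rest of the proof is unchanged.
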